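# Sharp Asymptotic Regret for Restless Bandits with Diffusing Means and Noisy Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard model of a changing environment is a bandit whose expected rewards diffuse slowly and are observed only through noise. Two versions are common: the autoregressive (Kalman filter) bandit and the state-oblivious Brownian bandit of Slivkins and Upfal. In this paper, we determine the leading term of the optimal regret per round as the volatility $\sigma$ tends to zero. The result holds for any fixed number of independently diffusing arms, with Gaussian or Bernoulli rewards. The regret divided by $\sigma$ converges to a sum over pairs of arms, and each term is an explicit integral times the value of a two-armed control problem. For equally volatile arms, a single absolute constant $\kappa^*\in[\sqrt2,\infty)$ governs all these models. In particular, the optimal regret of the autoregressive bandit is asymptotically $\kappa^*$ times the optimal regret under full feedback, for every number of arms.

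## 1. Introduction

In a multi-armed bandit problem, a learner repeatedly plays one of $K$ arms and sees a noisy reward from that arm alone. When the expected rewards drift, old observations lose their value and the learner must keep exploring. Regret against the currently best arm then grows linearly, and the quantity of interest is the smallest achievable regret per round.

The simplest stochastic model of drift moves each expected reward by an independent step of size about $\sigma$ in every round. Adding mean reversion gives the autoregressive bandit, which is used to study both human exploration (Daw et al., 2006) and Thompson sampling (Liu, Van Roy, & Xu, 2023; Min & Russo, 2023). Adding reflection at $0$ and $1$ gives the Brownian bandit (Slivkins & Upfal, 2008).

For the Brownian bandit with noisy rewards, Slivkins and Upfal proved an upper bound $\tilde O(K\sigma)$ and a lower bound $\Omega(K\sigma^2)$. For autoregressive arms, Min and Russo left a detailed application of their general bounds to future work. We know of no result that identifies the leading constant in either model under noisy observation, or shows that such a constant exists.

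In this paper, we prove that the optimal regret per round satisfies
$$
\lim_{\sigma\to0}\frac{R^*(\sigma)}{\sigma}=\sum_{i<j}\kappa(a_i,a_j)\int\rho(z)\,g_{ij}(z)\,dz .
$$
Here $a_i\sigma$ is the volatility of arm $i$, and $\rho(z)$ is the standard deviation of a reward with mean $z$. The function $g_{ij}(z)$ is the stationary density of a tie for first place between arms $i$ and $j$ at height $z$. The function $\kappa$ does not depend on $K$, the drifts or the reward family. We also give an algorithm that approaches this limit without knowing the drifts.

## 2. Related Work

Many works treat drift as adversarial and forget old data by discounting or restarting (Garivier & Moulines, 2011; Besbes, Gur, & Zeevi, 2014). Our arms have total variation of order $\sigma T$, so the variation-budget bound gives only $\tilde O(\sigma^{1/3})$ per round. Combes and Proutiere (2014) analyze slow drift by treating separately the rounds in which two arms are nearly tied. We also separate these rounds, and we compute their cost to first order.

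Other works model drift stochastically. Slivkins (2014) recovers the $\tilde O(K\sigma)$ bound for Brownian arms by contextual zooming. Slivkins and Upfal (2008) and Chen, Golrezaei, and Bouneffouf (2023) obtain rates of order $\sigma^2$, up to logarithms, in models where playing an arm reveals its state. Bogunovic, Scarlett, and Cevher (2016) and Mandl and Kekkonen (2026) give regret bounds for a Gaussian process version of the autoregressive model. Piray (2026) studies how volatility and observation noise affect exploration.

Diffusion limits are known for stationary bandits with small gaps (Adusumilli, 2021; Kuang & Wager, 2024). Our Lemma 1 is a reduction of the same kind, based on the comparison of experiments of Le Cam (1986). Such limits concern one bounded stretch of time. The additional difficulty here is to join infinitely many stretches without losing a constant factor.

## 3. Problem Formulation

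There are $K\ge2$ arms. The expected reward of arm $i$ in round $t$ is $\mu_t(i)=\Theta_i(\sigma^2t)$.

**Assumption 1.** The processes $\Theta_1,\dots,\Theta_K$ are independent stationary diffusions
$$d\Theta_i=f_i(\Theta_i)\,du+a_i\,dB_i$$
on closed intervals, possibly unbounded, with reflection at finite endpoints. Each $f_i$ is Lipschitz and each $a_i>0$. The stationary density $p_i$ satisfies $\sup_z(1+|z|)^qp_i(z)<\infty$ for every $q$.

The density $p_i$ is then continuous in the interior of its interval. Let $F_i$ be its distribution function and put
$$g_{ij}(z)=p_i(z)\,p_j(z)\prod_{k\ne i,j}F_k(z).$$

Given the paths, the rewards $X_t(i)$ are independent. We consider two reward families:

- Gaussian: $X_t(i)\sim\mathcal N(\mu_t(i),1)$, and $\rho(z)=1$.
- Bernoulli: all intervals lie in $[0,1]$, $X_t(i)\sim\mathrm{Ber}(\mu_t(i))$, and $\rho(z)=\sqrt{z(1-z)}$.

A policy $\pi$, possibly randomized, plays $i_t$ and observes only $X_t(i_t)$. Its regret per round and the optimal regret are
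$$
R^\pi(\sigma)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Big[\max_i\mu_t(i)-\mu_t(i_t)\Big],\qquad R^*(\sigma)=\inf_\pi R^\pi(\sigma).
$$
The infimum includes policies that know the whole model.

**Autoregressive Bandits.** Take $f_i(z)=-z/2$ and $a_i=1$ on $\mathbb R$. Then $\mu_{t+1}(i)=\alpha\mu_t(i)+\sqrt{1-\alpha^2}\,\mathcal N(0,1)$, where $\alpha=e^{-\sigma^2/2}$.

**Brownian Bandits.** Take $f_i=0$ on $[0,1]$. Then $\mu_t(i)$ is a reflected Gaussian random walk with volatility $a_i\sigma$.

**The Duel.** Our constant is defined by the following two-armed problem. Fix volatilities $a_1,a_2$, a horizon $H$, a noise level $\rho>0$ and an integer $n\ge H$. Put $\delta=H/n$. The means are
$$y(s)=y(0)+\big(a_1B_1(s),\,a_2B_2(s)\big).$$
In round $r=1,\dots,n$, the learner picks $i_r\in\{1,2\}$ and observes $y_{i_r}(r\delta)+\mathcal N(0,\rho^2/\delta)$. Its loss is
$$\delta\sum_{r=1}^n\Big(\max_iy_i(r\delta)-y_{i_r}(r\delta)\Big).$$

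Let $v_n(x;H,\rho)$ be the least expected loss when $y(0)$ is known and $y_1(0)-y_2(0)=x$. Backward induction gives a deterministic optimal policy that depends measurably on the parameters. Subtracting $y(0)$ from the observations shows that $v_n$ is $H$-Lipschitz in $x$. Lemma 1 below shows that $v=\lim_nv_n$ exists. Define
$$
\kappa_H(a_1,a_2)=\frac1H\int_{\mathbb R}v(x;H,1)\,dx,\qquad \kappa(a_1,a_2)=\sup_{H>0}\kappa_H(a_1,a_2),\qquad \kappa^*=\kappa(1,1).
$$

Always playing the initial leader gives a loss with Gaussian decay in $x$, so each $\kappa_H$ is finite. Rescaling space by $\sqrt\rho$ and time by $\rho$ gives $v_n(x;H,\rho)=\rho^{3/2}v_n(x/\sqrt\rho;H/\rho,1)$. Hence
$$
\frac1H\int v(x;H,\rho)\,dx=\rho\,\kappa_{H/\rho}(a_1,a_2).\tag{1}
$$

## 4. Nested Screening

The algorithm removes clearly inferior arms on a hierarchy of time scales, and it plays a duel when two arms remain. It works with the scaled means $y_t(i)=\mu_t(i)/\sqrt\sigma$. Its parameters are $M\ge2$ and $n$. We set
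$$
H=M^{26},\quad D=M^{14},\quad N=\lceil H/\sigma\rceil,\quad \ell=\lceil\log_4(1/\sigma)\rceil,\quad \tau_l=\lceil 2^{-l}M^{-3}/\sigma\rceil .
$$

> **Algorithm 1: Nested Screening.** Repeat $\mathrm{Block}(\ell,\{1,\dots,K\})$ forever, where $\mathrm{Block}(l,A)$ is as follows.
>
> 1. *Screening.* Give each of the $K$ arms a slot of $\tau_l$ rounds. If $i\in A$, play $i$ in its slot and let $\hat y(i)$ be its average reward divided by $\sqrt\sigma$. Fill the other slots with any arm of $A$.
> 2. Let $A'=\{i\in A:\hat y(i)\ge\max_{j\in A}\hat y(j)-2^lD\}$.
> 3. If $l\ge1$, run $\mathrm{Block}(l-1,A')$ three times.
> 4. *Final phase.* If $l=0$, play $N$ more rounds. If $A'=\{i,j\}$ with $i<j$, run the batched warm-start policy with guess $(\hat y(i),\hat y(j))$ and noise level $\hat\rho=\max\{\sigma,\rho(\sqrt\sigma\hat y(j))\}$. Otherwise play any arm of $A'$.

**Batching.** To run a duel policy on two real arms, hold each of its actions for $b=\lfloor\delta/\sigma\rfloor$ rounds. Then report to it the observation $(\text{sum of the rewards}+\zeta)/(b\sqrt\sigma)$. Here $\zeta=0$ for Gaussian rewards, and $\zeta$ is an independent uniform variable on $[-\frac12,\frac12]$ for Bernoulli rewards. Play either arm in the last $N-nb$ rounds.

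**The Warm-Start Policy.** An optimal duel policy needs the exact starting point, while screening supplies only a guess $\hat y$. The following duel policy works from the guess.

1. *Choice of policy.* Let $\tilde x$ minimize $v_n(\cdot;H,\rho)$ within distance $2M^2$ of $\hat y_1-\hat y_2$. Put $\tilde y(0)=(\hat y_2+\tilde x,\hat y_2)$, and let $\pi$ be optimal for this starting point.
2. *Rehearsal.* Until time $S=\delta\lceil M^6/\delta\rceil$, run $\pi$ on a privately simulated duel $\tilde y$ started at $\tilde y(0)$, and copy its actions in the actual duel. For each arm $i$, keep discounted averages $m_i$ of the actual observations and $\tilde m_i$ of the simulated ones. Start from $m_i=\tilde m_i=\tilde y_i(0)$ and $P_i=0$. In each round, update in order
$$
P_i\leftarrow P_i+a_i^2\delta,\quad \gamma\leftarrow\frac1{1+\mathbb 1\{i_r=i\}\,\delta P_i/\rho^2},\quad m_i\leftarrow\gamma m_i+(1-\gamma)(\text{observation}),\quad P_i\leftarrow\gamma P_i .
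$$
Update $\tilde m_i$ with the same $\gamma$.
3. *Handover.* Put $d=\tilde m-m$ and $S'=\delta\lceil M^8/\delta\rceil$. After time $S$, continue the same run of $\pi$. At time $s$, give it the actual observation of the played arm $i$ plus $d_i\,(1-(s-S)/S')_+$.

**Related to Elimination.** Screening is successive elimination (Even-Dar, Mannor, & Mansour, 2006) in which eliminations expire. Setting an arm aside for a time that depends on its gap appears in Slivkins and Upfal (2008) and in Krishnamurthy and Gopalan (2021).

**Related to Discounted Estimators.** The rehearsal works because stale information biases a discounted average by only a small multiple of its uncertainty, however the arm is played. Bounds of this type for a fixed discount factor appear in Garivier and Moulines (2011) and in Qi, Wang, and Zhu (2023, Lemma 1). Inequality (5) below is a version for the variable discount factors of the Kalman filter.

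## 5. Our Results

### 5.1 General Diffusions

**Theorem 1.** *Under Assumption 1, for Gaussian or Bernoulli rewards,*
$$
\lim_{\sigma\to0}\frac{R^*(\sigma)}\sigma=\sum_{i<j}\kappa(a_i,a_j)\int\rho(z)\,g_{ij}(z)\,dz .
$$
*For every $\varepsilon>0$ there are $M$ and $n$ such that, for Algorithm 1, $\limsup_{\sigma\to0}R^\pi(\sigma)/\sigma$ exceeds this limit by at most $\varepsilon$.*

**Theorem 2.** *The function $\kappa$ is finite and homogeneous of degree one. It satisfies*
$$
0\le\kappa-\kappa_H\le C(a_1,a_2)\,H^{-1/52},\qquad \kappa(a_1,a_2)\ge\frac{a_1+a_2}2,\qquad \kappa^*\ge\sqrt2 .
$$

### 5.2 Autoregressive and Brownian Settings

**Corollary 1.** *Let $e_K$ be the expected maximum of $K$ independent standard normal variables. For the autoregressive bandit with Gaussian rewards, as $\alpha\to1$,*
$$R^*\sim\frac{\kappa^*}2\,e_K\sqrt{1-\alpha^2}.$$
*If $R^{\rm full}$ is the optimal regret when all $K$ rewards are observed in every round, then $R^*/R^{\rm full}\to\kappa^*$ for every $K$.*

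*Proof.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Integration by parts gives
$$e_K=K(K-1)\int\varphi^2\Phi^{K-2}=2\sum_{i<j}\int g_{ij}.$$
Also $s:=\sqrt{1-\alpha^2}\sim\sigma$. Under full feedback, the predictive variance tends to the solution $P=s$ of $P=\alpha^2P/(1+P)+s^2$. The predictive means are independent centered Gaussians with limiting variance $1-s$. Therefore $R^{\rm full}=e_K(1-\sqrt{1-s})\sim e_Ks/2$. ∎

**Corollary 2.** *For the Brownian bandit with Bernoulli rewards, as $\sigma\to0$,*
$$R^*\sim\sigma\;\mathrm B\big(K-\tfrac12,\tfrac32\big)\sum_{i<j}\kappa(a_i,a_j),$$
*where $\mathrm B$ is the Beta function. For Gaussian rewards, the Beta factor is replaced by $1/(K-1)$.*

This is Theorem 1 with $g_{ij}(z)=z^{K-2}$.

**Remark 1.** Theorem 1 also covers autoregressive arms with different long-run means, variances and correlation times. Algorithm 1 needs only the volatilities and the reward family. Knowledge of the drifts therefore has no first-order value.

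## 6. Proofs of the Bounds

**Proof outline.** For the lower bound, we reveal all means every $N$ rounds. Each near-tie for first place then becomes a duel with a known start. For the upper bound, we show that this revealed information is worth little when $H$ is large. Screening locates the near-ties cheaply, and the warm-start policy does almost as well from a rough guess as from the exact start.

Constants $C$ may depend on the diffusions, on $K$ and on moment orders, but not on $\sigma$, $M$ or $n$. Terms $o(\cdot)$ refer to $\sigma\to0$ with everything else fixed. Define
$$
\mathcal A(H)=\sum_{i<j}\int g_{ij}(z)\,\rho(z)\,\kappa_{H/\rho(z)}(a_i,a_j)\,dz .
$$
We first state the definitions and lemmas. The lemmas are proved in Appendix B.

**Definition 1 (Real duel).** The real duel at $(x,z)$ consists of $N=\lceil H/\sigma\rceil$ rounds with two arms of the original model, started from $\mu_0=(z+x\sqrt\sigma,z)$. Its loss is $\sqrt\sigma$ times the total regret against the better of these two arms in each round.

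**Lemma 1 (Batching).** *Fix $H>0$, $x$, and a point $z$ interior to the intervals of both arms. Put $\rho=\rho(z)$. There are numbers $\varepsilon_n\to0$ such that the following hold uniformly over policies.*

*(a) The batched version of a duel policy has expected loss in the real duel at most $\varepsilon_n+o(1)$ above that policy's expected loss in the duel started at $\mu_0/\sqrt\sigma$.*

*(b) Every policy has expected loss at least $v_n(x;H,\rho)-\varepsilon_n-o(1)$ in the real duel.*

*Consequently $v=\lim_nv_n$ exists, and the optimal loss of the real duel converges to $v(x;H,\rho)$.*

**Lemma 2 (Warm start).** *Consider a duel with $H=M^{26}$ and any $\rho>0$. If $|x|\le2D$ and $\|\hat y-y(0)\|_\infty\le M^2$, then the warm-start policy has expected loss at most*
$$(1+M^{-1/2})\,v_n(x;H,\rho)+CM^{11},$$
*where $C$ depends only on $a_1,a_2$.*

**Definition 2 (Block quantities).** Consider a level-$l$ block, and let $t_0$ be the round before it begins. Taking maxima and minima over all $K$ arms, define
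$$
\Omega=\max_{i,\ t\text{ in the block}}|y_t(i)-y_{t_0}(i)|,\qquad
Z=\max_i\Big|\sum_{t\text{ in slot }i}\frac{X_t(i)-\mu_t(i)}{\tau_l\sqrt\sigma}\Big|,\qquad
G=\min_{i\ne j}|y_{t_0}(i)-y_{t_0}(j)|.
$$
Put $U=2\Omega+Z$. Let $U'$ be the same quantity with $\Omega$ restricted to the block's own screening rounds. Put $D_l=2^lD$ and
$$Y=(D_l+3U)\,\mathbb 1\{G\le D_l+3U\}.$$
The block is *good* if $2U\le D_l$, and *bad* otherwise.

The schedule of blocks is deterministic, so these quantities do not depend on the actions.

**Lemma 3.** *For all sufficiently small $\sigma$, a level-$l$ block satisfies*
$$
\mathbb E[Y;\text{good}]\le C\sqrt\sigma\,4^lD^2,\qquad \mathbb E[Y;\text{bad}]\le C\sqrt\sigma\,2^{-l}/M .
$$
*Its own screening takes at most a fraction $C6^{-l}/(M^3H)$ of its rounds. For $l=0$,*
$$\mathbb P(G\le3D,\ U'>M^2)\le C\sqrt\sigma\,DM^{-30}.$$

### 6.1 Proof of the Lower Bound

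We show that, for every $H>0$,
$$
\liminf_{\sigma\to0}R^*(\sigma)/\sigma\ge\mathcal A(H).\tag{2}
$$

**Step 1.** Divide time into intervals of $N$ rounds, and reveal all means just before each interval. This can only help the learner. By the Markov property and stationarity, it suffices to bound the optimal regret in one interval with a known initial state $\mu_0$ of density $\prod_ip_i$.

**Step 2.** Partition the initial states according to the pair $i<j$ that holds the top two places. Write $\mu_0(j)=z$, $\mu_0(i)=z+x\sqrt\sigma$, and $\mu_0(k)=z_k$ for the other arms. Fix $x$, an interior point $z$, and values $z_k<z$.

Any policy yields a policy for the real duel between $i$ and $j$. It simulates the other arms privately, and it plays $i$ and discards the reward whenever another arm is requested. Its expected loss is at most $\sqrt\sigma$ times the original regret, plus
$$
\sqrt\sigma\,N\sum_{k\ne i,j}\mathbb E\max_{t\le N}\big(\mu_t(k)-\mu_t(i)\big)_+ .
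$$
By Fact 1, the oscillations over the interval have second moment $O(\sigma)$. Since $z_k<z$ and $(u-c)_+\le u^2/c$ for $c>0$, the displayed term is $O(\sqrt\sigma)$. By Lemma 1, $\sqrt\sigma$ times the optimal conditional regret has lower limit at least $v(x;H,\rho(z))$.

**Step 3.** The change of variables from $\mu_0(i)$ to $x$ has Jacobian $\sqrt\sigma$. By Fatou's lemma, the optimal regret in one interval has lower limit at least
$$
\sum_{i<j}\iint g_{ij}(z)\,v(x;H,\rho(z))\,dx\,dz=H\mathcal A(H).
$$
Here $v$ is taken with volatilities $a_i,a_j$, and the equality is (1). Dividing by $N\sim H/\sigma$ proves (2). ∎

### 6.2 Proof of the Upper Bound

We show that Algorithm 1 satisfies
$$
\limsup_{n\to\infty}\ \limsup_{\sigma\to0}R^\pi(\sigma)/\sigma\le(1+M^{-1/2})\,\mathcal A(M^{26})+C/M.\tag{3}
$$

**Step 1.** Top-level screening takes a fraction $O(6^{-\ell})=o(\sigma)$ of the rounds. Each round has expected regret at most $C$, so these rounds contribute $o(\sigma)$ to $R^\pi$.

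**Step 2.** Every other round $t$ lies in a nested chain of blocks whose screening has finished. The played arm belongs to the set $A'$ of each block in the chain. In each such block, $|\hat y(i)-y_t(i)|\le U$ for all $i\in A$.

Suppose the best arm of round $t$ lies in the block's input set $A$. Then two things follow.

- The scaled regret $\max_iy_t(i)-y_t(i_t)$ is at most $D_l+2U$. If it is positive, then $G\le D_l+2U+2\Omega\le D_l+3U$. So the scaled regret is at most $Y$.
- If the block is good, the best arm also lies in $A'$.

If the chain contains a bad block, apply these facts to the highest one. By Lemma 3, this case contributes at most
$$\sqrt\sigma\sum_l\mathbb E[Y;\text{bad}]\le C\sigma/M .$$
From now on, all blocks of the chain are good.

**Step 3.** Suppose $t$ is a screening round of a level-$(l-1)$ block. Its scaled regret is at most the variable $Y$ of the parent block. By Lemma 3, these rounds contribute at most
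$$
\sum_{l\ge1}\frac{C6^{-l}}{M^3H}\,\sigma4^lD^2\le C\sigma/M .
$$

**Step 4.** It remains to treat final phases. Throughout such a phase, the best arm lies in $A'$, and the scaled means of the arms of $A'$ are within $2D$ of each other. The regret of each round is thus at most $2D\sqrt\sigma$. Three cases are negligible.

- If $|A'|=1$, there is no regret.
- If $|A'|\ge3$, three means lie within $2D\sqrt\sigma$ of each other. The densities are bounded, so this has probability $O(\sigma)$ and contributes $o(\sigma)$.
- Suppose $|A'|=2$ and the guess is off by more than $M^2$ at the start of the phase. Then $G\le3D$ and $U'>M^2$. By Lemma 3, this contributes at most $C\sigma D^2M^{-30}\le C\sigma/M$.

**Step 5.** In the remaining case, the regret of the phase is $\sigma^{-1/2}$ times the loss of a real duel between some arms $i<j$. The following conditions hold at its start: $A'=\{i,j\}$, the guess is within $M^2$, $|x|\le2D$, and one of $i,j$ is the best arm.

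Losses are nonnegative, so we may drop the requirement that the chain be good and keep only these conditions. They do not involve the future. By the Markov property and the change of variables of Section 6.1, the expected regret per final phase is at most
$$
\sum_{i<j}\int_{|x|\le2D}\int p_i(z+x\sqrt\sigma)\,p_j(z)\prod_{k\ne i,j}F_k(z+|x|\sqrt\sigma)\;w_\sigma(x,z)\,dz\,dx.\tag{4}
$$
Here $w_\sigma(x,z)$ is the expected loss of the batched warm-start policy in the real duel, for the worst guess within $M^2$.

Fix an interior point $z$. Then $\hat\rho\to\rho(z)$ uniformly over these guesses. For fixed $n$, changing the noise level from $\hat\rho$ to $\rho(z)$ changes the law of the observation noises by $o(1)$ in total variation. It therefore changes $v_n$ and every expected duel loss by $o(1)$. Lemmas 1(a) and 2 give
$$
\limsup_{\sigma\to0}w_\sigma(x,z)\le(1+M^{-1/2})\,v_n(x;H,\rho(z))+CM^{11}+\varepsilon_n .
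$$

By Fact 1, $w_\sigma\le C_M(1+|z|)$ on the domain of (4), with $C_M$ independent of $n$ and $\sigma$. The density $p_i$ is bounded and $p_j$ has a finite mean. We may thus apply the reverse Fatou lemma, first as $\sigma\to0$ and then as $n\to\infty$. The resulting bound on (4) is
$$(1+M^{-1/2})\,H\mathcal A(H)+CDM^{11}.$$
There are at most $\sigma/H$ final phases per round, and $DM^{11}/H=1/M$. Adding the contributions of Steps 1–5 proves (3). ∎

### 6.3 Proofs of Theorems 1 and 2

**Step 1.** Take two arms on $\mathbb R$ with $f_i(z)=-a_i^2z/2$ and Gaussian rewards. Both have standard normal marginals, so $\mathcal A(H)=\kappa_H/(2\sqrt\pi)$. Since (2) holds for every horizon, (2) and (3) give
$$
\kappa\le(1+M^{-1/2})\,\kappa_{M^{26}}+C/M\qquad\text{for all }M\ge2 .
$$
Hence $\kappa<\infty$ and $\kappa-\kappa_H\le CH^{-1/52}$.

Multiplying all means and observations of a duel by $c$ multiplies $\int v\,dx$ by $c^2$. By (1), this says $c\,\kappa_{H/c}(ca_1,ca_2)=c^2\kappa_H(a_1,a_2)$. Homogeneity follows.

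**Step 2.** In a general model, bounded convergence now gives
$$\lim_{H\to\infty}\mathcal A(H)=\sum_{i<j}\kappa(a_i,a_j)\int\rho\,g_{ij}.$$
Theorem 1 follows from (2) and (3).

**Step 3.** Return to the two arms of Step 1, and put $s_i^2=1-e^{-a_i^2\sigma^2}$. Under any policy, the two means in round $t$ are independent Gaussians given the history. Their precisions satisfy $J_1(i)=1$ and
$$
J_{t+1}(i)=\psi_i\big(J_t(i)+\mathbb 1\{i_t=i\}\big),\qquad \psi_i(J)=\frac J{1-s_i^2+s_i^2J}.
$$
The map $\psi_i$ is increasing and concave, and $\psi_i(1/s_i+1)=1/s_i$. By induction, $J_t(i)\le1/s_i$. So the conditional variance of $\Delta=\mu_t(1)-\mu_t(2)$ is always at least $P_*=s_1+s_2$.

When $a_1=a_2=1$, this can be improved. Let $J_*\ge1$ solve $J=\psi_1(J+\frac12)$, that is, $s_1^2J(J-\frac12)=\frac12$. Concavity and induction show that the average of the two precisions never exceeds $J_*$. We may then take $P_*=2/J_*\sim2\sqrt2\,\sigma$.

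In both cases, on an enlarged probability space, $\Delta=\Delta'+\xi$, where $\xi\sim\mathcal N(0,P_*)$ is independent of $\Delta'$, the history and $i_t$ jointly. Since $\Delta\sim\mathcal N(0,2)$, characteristic functions give $\Delta'\sim\mathcal N(0,2-P_*)$. The expected regret of every round is therefore at least
$$
\tfrac12\big(\mathbb E|\Delta|-\mathbb E|\Delta'|\big)=\frac{1-\sqrt{1-P_*/2}}{\sqrt\pi}\ge\frac{P_*}{4\sqrt\pi}.
$$
Theorem 1 gives $R^*\sim\kappa\sigma/(2\sqrt\pi)$, so $\kappa\ge\lim P_*/(2\sigma)$. This proves both lower bounds in Theorem 2. ∎

## 7. Discussion

We have determined the leading term of the optimal regret for slowly diffusing arms observed with noise. To first order, all regret arises at ties between the two best arms. Monitoring the other arms costs a lower-order amount.

Several questions remain. First, $\kappa^*$ is characterized as a limit of finite dynamic programs, and we have no closed form for it. Second, the limit is taken with $K$ fixed, and we do not know how fast $K$ may grow as $\sigma\to0$. Third, Algorithm 1 is designed for the proof and its exponents are not optimized. It would be useful to know how close Thompson sampling or an index policy comes to $\kappa^*$.

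## References

Adusumilli, K. (2021). Risk and optimal policies in bandit experiments. arXiv:2112.06363.

Besbes, O., Gur, Y., & Zeevi, A. (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.

Bogunovic, I., Scarlett, J., & Cevher, V. (2016). Time-varying Gaussian process bandit optimization. *AISTATS*.

Chen, Q., Golrezaei, N., & Bouneffouf, D. (2023). Non-stationary bandits with auto-regressive temporal dependency. *NeurIPS*.

Combes, R., & Proutiere, A. (2014). Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*.

Daw, N., O'Doherty, J., Dayan, P., Seymour, B., & Dolan, R. (2006). Cortical substrates for exploratory decisions in humans. *Nature*, 441.

Even-Dar, E., Mannor, S., & Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7.

Garivier, A., & Moulines, E. (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.

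Krishnamurthy, R., & Gopalan, A. (2021). On slowly-varying non-stationary bandits. arXiv:2110.12916.

Kuang, X., & Wager, S. (2024). Weak signal asymptotics for sequentially randomized experiments. *Management Science*.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Liu, Y., Van Roy, B., & Xu, K. (2023). Nonstationary bandit learning via predictive sampling. *AISTATS*.

Mandl, M., & Kekkonen, H. (2026). Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863.

Min, S., & Russo, D. (2023). An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.

Piray, P. (2026). Not all uncertainty is alike: Volatility, stochasticity, and exploration. arXiv:2605.19215.

Qi, H., Wang, Y., & Zhu, L. (2023). Discounted Thompson sampling for non-stationary bandit problems. arXiv:2305.10718.

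Slivkins, A. (2014). Contextual bandits with similarity information. *JMLR*, 15.

Slivkins, A., & Upfal, E. (2008). Adapting to a changing environment: The Brownian restless bandits. *COLT*.

## Appendix A. Facts

**Fact 1.** For $q\ge2$ and $s\le1$,
$$
\mathbb E\Big[\sup_{u\le s}|\Theta_i(u)-z|^q\ \Big|\ \Theta_i(0)=z\Big]\le C(1+|z|)^qs^{q/2}.
$$
This is the usual estimate from Itô's formula and the Burkholder–Davis–Gundy and Gronwall inequalities. The reflection terms in $|\Theta_i-z|^q$ are nonpositive.

**Fact 2 (de Moivre–Laplace, with Scheffé's lemma).** Let $b\to\infty$ and $p\to z\in(0,1)$. The sum of a $\mathrm{Bin}(b,p)$ variable and an independent uniform variable on $[-\frac12,\frac12]$ is within $o(1)$ of $\mathcal N(bp,\,bz(1-z))$ in total variation.

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

**Step 1.** Subtract $z/\sqrt\sigma$ from all scaled means and observations, so that the duel starts at $y(0)=(x,0)$. Drive $\Theta_i$ by the Brownian motion $u\mapsto\sqrt\sigma B_i(u/\sigma)$, where $B_i$ drives the duel. Put $y^\sigma(s)=(\Theta(\sigma s)-z)/\sqrt\sigma$, so that round $t$ corresponds to $s=\sigma t$. Until an endpoint is hit,
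$$
y^\sigma_i(s)=y_i(s)+\sqrt\sigma\int_0^sf_i\big(z+\sqrt\sigma y_i^\sigma(u)\big)\,du .
$$
By Gronwall's inequality, $y^\sigma\to y$ uniformly on $[0,H+3]$, almost surely.

All losses are at most a fixed multiple of $\sup\|y\|+\sup\|y^\sigma\|$, which is bounded in $L^2$ by Fact 1. It therefore suffices to compare expected losses given the paths, with an error $\varepsilon_n(y)+o(1)$ such that $\varepsilon_n(y)\to0$ for every continuous $y$.

**Step 2.** Take any sequence of actions. Split the plays of each arm into successive batches of $b$ plays, and number the batches of both arms in order of their first play. Let $r(t)$ be the batch containing round $t$.

When batch $r$ opens, all earlier batches except at most one are complete. It therefore opens at a scaled time within $2\delta+o(1)$ of $r\delta$.

Batches of the same arm span disjoint time intervals. So at most $2(H+1)/\sqrt\delta$ batches span a scaled time longer than $\sqrt\delta$, and they contain at most $2(H+1)\sqrt\delta/\sigma$ rounds. In every other round, $|\sigma t-r(t)\delta|\le3\sqrt\delta+o(1)$. By uniform continuity of $y$, for $p=1,2$ and all action sequences,
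$$
\sigma\sum_{t\le N}\big\|y^\sigma(\sigma t)-y(r(t)\delta)\big\|_\infty^p\le\varepsilon_n(y)+o(1).
$$

Define a *frozen* environment in which both the reward and the loss of round $t$ use the means $z+\sqrt\sigma\,y(r(t)\delta)$. The bound with $p=1$ controls the change in the loss of each action sequence.

The Kullback–Leibler divergence between rewards with means $z+\sqrt\sigma u$ and $z+\sqrt\sigma u'$ is at most $2\sigma(u-u')^2/\rho^2$, for bounded $u,u'$ and small $\sigma$. By the chain rule and Pinsker's inequality, the bound with $p=2$ controls the change in the law of the actions. After enlarging $\varepsilon_n(y)$, every policy has the same expected loss in the real and frozen environments up to $\varepsilon_n(y)+o(1)$.

**Step 3.** In the frozen environment, batch $r$ of arm $i$ consists of $b$ independent, identically distributed rewards. The observation computed from it by the batching rule is within $o(1)$ of $\mathcal N(y_i(r\delta),\rho^2/\delta)$ in total variation. This follows from $b\sigma\to\delta$ and, for Bernoulli rewards, from Fact 2. There are $n$ such observations, and the last $N-nb\le n+1$ rounds cost $o(1)$. This proves (a).

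Conversely, a duel observation can be turned into a batch. Undo the scaling to obtain a sum, rounding to $\{0,\dots,b\}$ in the Bernoulli case. Then sample the batch from its conditional law given that sum. This law does not depend on the mean, and the total variation error is again $o(1)$.

Given a policy for the real duel, simulate it as follows. Whenever it opens batch $r\le n$ on some arm, play that arm in round $r$ of the duel and convert the observation into the batch. A frozen run opens at least $n$ batches and leaves at most two incomplete. The expected duel loss is thus at most the expected frozen loss plus $2\delta\sup|y_1-y_2|+o(1)$. This proves (b).

Finally, (a) and (b) place both the upper and lower limits of the optimal real loss within $\varepsilon_n$ of $v_n$. That loss does not depend on $n$, so both sequences converge to the same number. The scaling identity before (1) extends the existence of $v$ to every $\rho>0$. ∎

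### B.2 Proof of Lemma 2

The true gap $x$ is among the candidates for $\tilde x$, so $v_n(\tilde x)\le v_n(x)$. The initial error $e_0=y(0)-\tilde y(0)$ satisfies $\|e_0\|_\infty\le3M^2$. Below, $m,\tilde m,P$ denote the values at time $S$, and products and quotients of vectors are coordinatewise.

**Step 1.** Let $\mathcal G$ be generated by the simulated observations up to time $S$. The recursion is the Kalman filter of the simulated duel. Given $\mathcal G$, we therefore have $\tilde y(S)\sim\mathcal N(\tilde m,\operatorname{diag}P)$, with $P_i\le a_i^2S$.

The actions and discount factors of the rehearsal are $\mathcal G$-measurable. They are thus independent of the actual increments and noises. For each arm, the error $y_i-m_i$ in the actual duel evolves as
$$e_r=\gamma_r(e_{r-1}+\text{increment}_r)-(1-\gamma_r)\,\text{noise}_r .$$
Its conditional variance obeys the same recursion as $P_i$. Let $\beta_i$ be the product of the discount factors of arm $i$. Given $\mathcal G$,
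$$y(S)-m\sim\mathcal N(\beta e_0,\operatorname{diag}P).$$
Every increment enters the final error with coefficient at least $\beta_i$. Hence, for every sequence of actions,
$$
P_i\ge\beta_i^2a_i^2S.\tag{5}
$$

It follows that $h_1=\beta e_0/\sqrt P$ satisfies $|h_1|\le CM^2/\sqrt S\le C/M$. Moreover,
$$d=\big(\tilde m-\tilde y(S)\big)+\big(\tilde y(S)-y(S)\big)+\big(y(S)-m\big)$$
has $L^q$ norm at most $CM^3$. So $h_2=-d/(a\sqrt{S'})$ has $L^q$ norm at most $C/M$.

**Step 2.** After time $S$, the policy $\pi$ receives noisy observations of the path
$$w(s)=y(s)+d\,\big(1-(s-S)/S'\big)_+ .$$
Define
$$
\xi_1=\frac{y(S)-m-\beta e_0}{\sqrt P},\qquad \xi_2=\frac{B(S+S')-B(S)}{\sqrt{S'}},\qquad \Lambda=\exp\sum_{k=1}^2\Big(\langle h_k,\xi_k\rangle+\tfrac12|h_k|^2\Big).
$$
The vector $\xi_1$ is standard normal given $\mathcal G$. The vector $\xi_2$ is standard normal given everything up to time $S$. So $d\mathbb Q=\Lambda^{-1}d\mathbb P$ defines a probability measure that agrees with $\mathbb P$ on $\mathcal G$.

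Under $\mathbb Q$, given $\mathcal G$,
$$w(S)=\tilde m+\sqrt P\,(\xi_1+h_1)\sim\mathcal N(\tilde m,\operatorname{diag}P).$$
By the Cameron–Martin formula, $w$ then continues as a driftless Brownian motion with volatilities $a_1,a_2$. The later observation noises are unchanged. Thus under $\mathbb Q$, the simulated observations followed by the run on $w$ have exactly the law of a run of $\pi$ from $\tilde y(0)$.

Let $L_1$ be the simulated loss up to time $S$, and let $L_2$ be the later loss measured against $w$. We conclude that
$$\mathbb E L_1+\mathbb E_{\mathbb Q}L_2=v_n(\tilde x)\le v_n(x).$$

**Step 3.** The actual loss is at most
$$L_1+L_2+2S\sup_{s\le S}\|y(s)-\tilde y(s)\|_\infty+2S'\|d\|_\infty .$$
The last two terms have expectation at most $CM^{11}$.

By Step 1, $\|\log\Lambda\|_{L^{160}}\le C/M$. Markov's inequality gives $\mathbb P(\Lambda>1+M^{-1/2})\le CM^{-80}$. Also $\|L_2\|_{L^2}\le CHD=CM^{40}$. Splitting on this event and using the Cauchy–Schwarz inequality,
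$$\mathbb EL_2\le(1+M^{-1/2})\,\mathbb E_{\mathbb Q}L_2+C .$$
Combining this with Step 2 proves the lemma. ∎

### B.3 Proof of Lemma 3

The block lengths satisfy $T_0=K\tau_0+N$ and $T_l=K\tau_l+3T_{l-1}$. For small $\sigma$ and all $l\le\ell$,
$$\tau_l\le2^{1-l}M^{-3}/\sigma,\qquad 3^lH/\sigma\le T_l\le C3^lH/\sigma .$$
This gives the fraction of screening rounds. It also gives $\sigma^2T_l\le1$, because $3^\ell=o(1/\sigma)$.

Put $W=\prod_i(1+|\mu_{t_0}(i)|)^{60}$. Given the paths, the reward noises are independent and sub-Gaussian, so $\|Z\|_{L^{60}}\le C(2^lM^3)^{1/2}$. Together with Fact 1, this gives
$$\mathbb E[U^{60}\mid\mu_{t_0}]\le CW(3^lH)^{30}.$$
The functions $(1+|z|)^{60}p_i(z)$ are bounded and integrable, so $\mathbb E[W;\,G\le r]\le Cr\sqrt\sigma$. By Markov's inequality conditional on $\mu_{t_0}$,
$$
\mathbb P(G\le r,\ U>u)\le Cr\sqrt\sigma\,(3^lH/u^2)^{30}.
$$

On a good block, $Y\le3D_l\,\mathbb 1\{G\le3D_l\}$. This gives the first bound.

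For a bad block, split according to $2^kD_l<2U\le2^{k+1}D_l$ with $k\ge0$. On this event, $D_l+3U\le2^{k+2}D_l$. Therefore
$$
\mathbb E[Y;\text{bad}]\le C\sqrt\sigma\sum_{k\ge0}4^kD_l^2\Big(\frac{3^lH}{4^kD_l^2}\Big)^{30}\le C\sqrt\sigma\,M^{-32}\,4^l\Big(\frac34\Big)^{30l}\le\frac{C\sqrt\sigma\,2^{-l}}M .
$$

Finally, a level-$0$ screening lasts a scaled time $\sigma K\tau_0\le C$. Hence $\mathbb E[U'^{\,60}\mid\mu_{t_0}]\le CWM^{90}$, and the same argument gives
$$\mathbb P(G\le3D,\ U'>M^2)\le C\sqrt\sigma\,DM^{-30}.\qquad∎$$
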